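\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Role of $b$ in Computing the Minimum Size of $(a,b)$-Trapping Sets for LDPC Codes with Bounded Variable Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $b$, finding an $(a,b)$-trapping set with minimum $a$ is NP-hard in general and takes linear time under bounded treewidth. We ask which values of $b$ actually need the treewidth assumption. If the variable degrees are bounded, all but finitely many fixed $b$ can be handled in polynomial time without it. For $(\gamma,\rho)$-regular Tanner graphs without 4-cycles, with fixed $\gamma,\rho\ge3$, we classify every fixed $b$ as NP-hard or solvable in linear time. For $\gamma=3$, the hard values are $0$, $1$ and $2$. If both the variable degrees and the treewidth are bounded, we compute the size and the number of the smallest trapping sets for all $b$ at once in a near-linear number of arithmetic operations, where the previous bound was cubic. This algorithm rests on a structure theorem for the pairs $(a,b)$ that occur in a code.
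\end{abstract}

\section{Introduction}

The error floor of a low-density parity-check (LDPC) code \cite{gallager} is largely governed by its trapping sets \cite{richardson}. These are classified by their number $a$ of variable nodes and their number $b$ of odd-degree check nodes. Peng, Liu, Yan and Wang \cite{peng} studied the following problem.

\textbf{Problem}: MINIMUM TRAPPING SET$(b)$

\textbf{Instance}: A Tanner graph with $n$ variable nodes.

\textbf{Question}: Find an $(a,b)$-trapping set with the least $a$, or report that there is none.

For $b=0$ this is the minimum distance problem. It is NP-hard by Vardy \cite{vardy}, and Jia et al.\ \cite{jia} recently extended this to regular LDPC codes with any fixed degrees at least three. For $b>0$, the literature also points toward hardness. McGregor and Milenkovic \cite{mcgregor} and Dehghan and Banihashemi \cite{dehghan} proved it for elementary and for leafless elementary trapping sets, by reductions in which $b$ grows with the input. Wang, Kulkarni and Poor \cite{wang} proved it for every fixed $b$ in the variant that counts checks of degree one. Their reduction uses degrees that grow with $b$.

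On the positive side, Peng et al.\ \cite{peng} compute the size and the number of the smallest sets in $O(n(b+1)^24^k)$ operations from a tree decomposition of width $k$. This is linear for fixed $b$ and $k$, but cubic when $b$ is proportional to $n$. It is natural to ask what role $b$ really plays. For which $b$ is bounded treewidth needed, and when it is available, must the cost grow with $b$?

We answer both parts for codes whose variable degrees are at most a constant $\gamma$.
\begin{itemize}
\item For every fixed $b\ge b_0(\gamma)$, the problem takes polynomial time at any treewidth, and linear time if the check degrees are also bounded (Theorem~\ref{finite}).
\item For $(\gamma,\rho)$-regular graphs without 4-cycles, with fixed $\gamma,\rho\ge3$, and for fixed $b$, it takes linear time if $b$ lies in
\[
\cN_\gamma=\{\gamma i+(\gamma-2)j : i,j\in\Z,\ i\ge1,\ j\ge0\}.
\]
It is trivial if $\gamma$ is even and $b$ is odd, and it is NP-hard for every other $b$ (Theorem~\ref{dichotomy}).
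\item Given a tree decomposition of width $k$, the sizes and numbers for all $b$ together take $8^kn(k\log n)^{O(1)}$ arithmetic operations. Afterwards, the existence of an $(a,b)$-trapping set can be decided for any pair in constant time (Theorem~\ref{allb}).
\end{itemize}
The last result uses a description of the pairs $(a,b)$ that occur. Outside a boundary layer of constant thickness, congruences are the only obstructions (Theorem~\ref{holes}), and bounded treewidth makes the boundary nearly convex (Lemma~\ref{convex}). The constants grow quickly with $\gamma$. For a single fixed $b$ and bounded treewidth, the bound of \cite{peng} remains better than Theorem~\ref{allb}.

Several ideas come from earlier work. The set $\cN_\gamma$ consists of the values of $b$ of cycle-free trapping sets, whose abundance in random codes is established in \cite{dehghan2}. Our reduction replaces a variable by a well-connected cluster, as in \cite{wang}, and restores regularity with gadgets of high girth, as in \cite{jia}. The structural results are analogues of Khovanskii's theorem \cite{khovanskii} and the Shapley--Folkman lemma \cite{starr}, and the proof of Theorem~\ref{holes} follows the absorbing method \cite{rrs}. The algorithm uses balanced decompositions with convolutions \cite{eiben}, transforms at join nodes \cite{rooij}, and a counting version of the near-convex convolution of Bringmann and Cassis \cite{bringmann}.

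Section~\ref{prelim} fixes notation. Section~\ref{fixed} treats fixed $b$ with no assumption on treewidth, and Section~\ref{all} treats all $b$ under bounded treewidth. Section~\ref{examples} gives examples, and Section~\ref{conclusion} concludes.

\section{Preliminaries}
\label{prelim}

\subsection{Trapping Sets}
Let $G=(\cL\cup\cR,\mathcal E)$ be a Tanner graph with variable nodes $\cL$, where $n=|\cL|\ge2$, and with no isolated check nodes. \emph{Unless stated otherwise, every variable node has degree at most $\gamma$, and implied constants may depend on $\gamma$.} The graph is $(\gamma,\rho)$-regular if all variable degrees equal $\gamma$ and all check degrees equal $\rho$.

Write $\Gamma(u)$ for the neighborhood of $u$. For $S\subseteq\cL$, let $\Gamma^o(S)$ be the set of checks with an odd number of neighbors in $S$. Put $\beta(S)=|\Gamma^o(S)|$ and $F(S)=(|S|,\beta(S))$.

\begin{definition}
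An $(a,b)$-trapping set is a nonempty set $S$ with $F(S)=(a,b)$. The trapping set region is $\Sigma=\{F(S):S\subseteq\cL\}$. For $0\le a\le n$, let $b^-(a)$ and $b^+(a)$ be the least and the greatest $b$ with $(a,b)\in\Sigma$.
\end{definition}

\subsection{Treewidth}
A tree decomposition assigns a bag $B_t\subseteq\cL\cup\cR$ to each node $t$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is $\max_t|B_t|-1$. The least width is the treewidth, or the pathwidth if the tree must be a path. Treewidth at most $k$, for $k\ge1$, implies pathwidth $O(k\log n)$ \cite{korach}.

A rooted decomposition is nice if the root and the leaves have empty bags and each internal node is of one of two kinds. Either it has one child and introduces or forgets one vertex, or it is a join node, whose two children have the same bag as itself. A decomposition of width $k$ with $O(n)$ nodes can be turned into a binary one of width at most $3k+2$ and depth $O(\log n)$ in time $k^{O(1)}n$ \cite{bh}. Making the latter nice gives $O(kn)$ nodes and depth $O(k\log n)$.

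\subsection{Set Operations}
Let $\oplus$ denote symmetric difference. We have $|\beta(S)-\beta(S')|\le\gamma|S\oplus S'|$. Hence $b^-$ and $b^+$ are $\gamma$-Lipschitz, and
\begin{equation}
b^+(a)-b^-(a)\le2\gamma\min\{a,n-a\}.
\label{thick}
\end{equation}

Put $\widehat S=S\cup\Gamma^o(S)$, and write $\widehat v$ for $\widehat{\{v\}}$. The map $S\mapsto\widehat S$ is linear with respect to $\oplus$. A \emph{pair} is a two-element set $e\subseteq\cL$. Its \emph{effect} at $S$ is the vector
\[
F(S\oplus e)-F(S)\in\{-2,0,2\}\times[-2\gamma,2\gamma].
\]
Pairs are \emph{independent} if their sets $\widehat e$ are pairwise disjoint.

\section{The Smallest Trapping Sets for Fixed $b$ in Codes with Arbitrary Treewidth}
\label{fixed}

\subsection{Basic Properties}

\textbf{Property 1:} The effect of $e$ at $S$ depends only on the trace $\widehat S\cap\widehat e$. Consequently, the effects of independent pairs add.

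Indeed, $F(S)$ counts the two kinds of nodes in $\widehat S$, and flipping $e$ changes $\widehat S$ exactly on $\widehat e$.

\textbf{Property 2:} Let $s(r)=(\gamma+1)!\,(2r)^{\gamma+1}$. Every set of more than $s(r)$ variable nodes contains $r$ independent pairs.

The sets $\widehat v$ are distinct and have at most $\gamma+1$ elements. By the sunflower lemma \cite{erdos}, some $2r$ of them have all pairwise intersections equal. Pair these up, and the common part cancels.

\textbf{Property 3:} Suppose that all variable degrees equal $\gamma$ and the girth is at least $g$. For every nonempty $W\subseteq\cL$, there is a multigraph $\Omega$ on $W$ with $(\gamma|W|-\beta(W))/2$ edges and girth at least $g/2$. If $|W|<g/2$, then $\beta(W)\in\cN_\gamma$.

To obtain $\Omega$, match the neighbors in $W$ of each check, leaving at most one unmatched. A cycle of $\Omega$ gives a closed trail of twice its length in $G$. If $|W|<g/2$, then $\Omega$ is a forest with $j<|W|$ edges, and $\beta(W)=\gamma(|W|-j)+(\gamma-2)j$.

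\begin{lemma}
\label{residue}
Let $\theta$ be a homomorphism from $\Z^2$ to an abelian group of order $r$. For all $X,S\subseteq\cL$, there is $D\subseteq\cL$ with $|D|\le s(r)$ and $\theta(F(X\oplus D))=\theta(F(S))$.
\end{lemma}
\begin{proof}
The equality holds for $D=X\oplus S$. Take a smallest $D$ for which it holds. If $|D|>s(r)$, then $D$ contains $r$ independent pairs. Apply $\theta$ to their effects at $X\oplus D$. Two of the $r+1$ partial sums coincide, so a nonempty subfamily has sum zero. By Property~1, deleting these pairs from $D$ preserves the equality, a contradiction.
\end{proof}

\subsection{Only Finitely Many Values of $b$ Are Hard}

We use a result of Frick \cite{frick}: on vertex-colored graphs of bounded degree, the tuples satisfying a fixed first-order formula can be counted, and one can be found, in linear time. For fixed $a$ and $b$, being an $(a,b)$-trapping set is expressed by such a formula.

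\begin{theorem}
\label{finite}
Let the variable degrees be at most $\gamma$, and let $b\ge b_0(\gamma):=\gamma\,s(2\gamma)$. A smallest $(a,b)$-trapping set, if one exists, has $a\le s(6\gamma b)$. Hence, for fixed $\gamma$ and $b\ge b_0(\gamma)$, the smallest sets can be counted, and one found, in polynomial time. The time is linear if the check degrees are also bounded.
\end{theorem}
\begin{proof}
Suppose that a smallest set $S$ has $|S|>s(6\gamma b)$. It contains $6\gamma b$ independent pairs. Each has $1\le\beta(e)\le2\gamma$, because a pair with $\beta(e)=0$ could be deleted from $S$. Thus $3b$ of them have the same value $p=\beta(e)$.

Apply Lemma~\ref{residue} with $X=\emptyset$ to the second coordinate modulo $p$. This gives $D$ with $|D|\le s(2\gamma)\le b$, with $\beta(D)\le b_0\le b$, and with $\beta(D)\equiv b\pmod p$. Since $|\widehat D|\le2b$, at least $b$ of the $3b$ pairs satisfy $\widehat e\cap\widehat D=\emptyset$. Add $(b-\beta(D))/p$ of them to $D$. The result has exactly $b$ odd checks and size at most $3b<|S|$, a contradiction.

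The running times follow from exhaustive search and from \cite{frick}.
\end{proof}

\subsection{The Hard Values for Regular Codes}

\begin{theorem}
\label{dichotomy}
Fix $\gamma,\rho\ge3$ and $b\ge0$, and consider $(\gamma,\rho)$-regular Tanner graphs without 4-cycles.
\begin{enumerate}
\item If $\gamma$ is even and $b$ is odd, there is no $(a,b)$-trapping set.
\item If $b\in\cN_\gamma$, the smallest $(a,b)$-trapping sets can be counted, and one found, in time $O(n)$.
\item Otherwise, given $G$ and $A$, it is NP-complete to decide whether there is an $(a,b)$-trapping set with $a\le A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from $\beta(S)\equiv\gamma|S|\pmod2$.

For part 2, by \cite{frick} it suffices to bound the minimum size by a constant. Write $b=\gamma i+(\gamma-2)j$ with $i\ge1$ and $j\ge0$. Suppose that some shortest path of $G$ contains $b$ variable nodes. Consecutive variable nodes on it share exactly one check, and nonconsecutive ones share none. Take the first $j+1$, and then every second one until $i-1$ more are taken. This is possible since $2i+j-1\le b$, and it gives an $(i+j,b)$-trapping set.

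If there is no such path, every component has at most $(\gamma\rho)^b$ variable nodes. A smallest set has an odd check in each component that it meets, since otherwise that part could be deleted. Its size is therefore at most $b(\gamma\rho)^b$.

For part 3, membership in NP is clear. We reduce from the following NP-complete problem \cite{jia}: given a binary matrix $H$ with three ones in each row and column, and an integer $w$, is there a nonzero codeword of weight at most $w$? We may assume that $w$ is at most the number of columns.

\noindent\textbf{Clusters}: There is $\varepsilon>0$, depending only on $\gamma$, with the following property. There are $\gamma$-regular graphs of arbitrarily large girth in which every set $X$ of at most half the vertices has at least $\varepsilon|X|$ boundary edges. Indeed, a random regular graph has this expansion with probability tending to one \cite{boll88}, and exceeds any fixed girth with probability bounded away from zero \cite{boll80}.

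Fix an even $J>\max\{10b,\gamma\}$ and an integer
\[
\ell>\max\{2,\ 9b,\ (3J+6b)/\varepsilon\}.
\]
Fix such a graph $Q$ of girth at least $\ell+2$. Take its order $M>5b+1$ so large that it has $3J+b$ vertices at mutual distance at least $\ell+2$. None of these choices depends on $H$.

For $m\in\{3J,3J+b\}$, define $Q_m$ as follows. If $m$ is even, delete one edge at each of $m/2$ of these vertices. If $m$ is odd, then $b$ and $\gamma$ are odd. In that case, delete one of these vertices, and one edge at each of $(m-\gamma)/2$ others. In both cases $Q_m$ has exactly $m$ vertices of degree $\gamma-1$, called \emph{ports}, and they are at mutual distance at least $\ell$ in $Q_m$.

\emph{Claim 1: If $X$ has $d\le5b$ boundary edges in $Q_m$, then $X$ or its complement has at most $d$ vertices.}

Let $X$ be the smaller side. It has at most $d+m$ boundary edges in $Q$, so $|X|<\ell$. Each component of $Q_m[X]$ is therefore a tree with at most one port. A component with $j$ vertices has at least $\gamma j-1-2(j-1)>j$ boundary edges. This proves the claim.

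\noindent\textbf{Encoding $H$}: For each column $v$ of $H$, take a separate copy of $H$ in which $v$ is marked. In each copy, replace the marked column by a cluster $Q_{3J+b}$ and every other column by a cluster $Q_{3J}$. The cluster vertices are the variable nodes of a Tanner graph $G_1$. Its checks are:
\begin{itemize}
\item one check of degree two for each edge of each cluster;
\item $J$ \emph{row checks} for each row of each copy, each joined to one port of each of the three clusters in that row;
\item $b$ checks of degree one for each marked cluster, joined to its remaining ports.
\end{itemize}
Every port is used once, so all variable degrees equal $\gamma$. A cycle either stays in one cluster or runs between two ports of a cluster. Hence the girth is at least $2\ell$.

\noindent\textbf{Restoring regularity}: Put $A=wM$, and let $r$ be least with $(3/2)^r>A$. We need a $(\gamma,\rho)$-regular graph $P$ of girth at least $\max\{2\ell+2,4r+2\}$. Margulis's method \cite{margulis} builds one in polynomial time. Label the edges of $K_{\gamma,\rho}$ by distinct free generators of a free subgroup of $SL_2(\Z)$, and take the lift over $SL_2(\Z/N\Z)$. A cycle of length $j$ gives a nonidentity integer matrix with entries of size $2^{O(j)}$ that is the identity modulo $N$. Thus $j=\Omega(\log N)$, and $N=A^{O(1)}$ suffices. Fix a check $c_0$ of $P$.

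\emph{Claim 2: A set $W$ of at most $A$ variable nodes of $P$ has at least $|W|/4$ odd checks other than $c_0$.}

If $1\le|W|\le3$, Property~3 gives $\beta(W)\ge3$. If $|W|\ge4$, it suffices to show that $\beta(W)>|W|/2$. Otherwise, $\Omega$ has average degree at least $5/2$ and girth at least $2r+1$. By the Moore bound for irregular graphs \cite{ahl}, such a graph has at least $(3/2)^r>A$ vertices. This proves the claim.

Now take $\rho$ copies of $G_1$. For each check $c$ of $G_1$, add $\rho-\deg c$ new copies of $P-c_0$. In each of them, match the $\rho$ former neighbors of $c_0$ to the $\rho$ copies of $c$. The resulting graph $G$ is $(\gamma,\rho)$-regular. A cycle that enters a copy of $P-c_0$ must run between two former neighbors of $c_0$, so $G$ still has girth at least $2\ell\ge6$.

\noindent\textbf{Correctness}: Suppose that $H$ has a nonzero codeword of weight at most $w$. Choose a copy of $H$ whose marked column lies in its support. The union of the corresponding clusters has size at most $A$. Its odd checks are exactly the $b$ extra checks of the marked cluster.

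Conversely, let $1\le|S|\le A$ and $\beta(S)=b$. Let $W$ be the part of $S$ in the copies of $P-c_0$, and put $S_1=S\setminus W$. Claim~2 gives $|W|\le4b$. Each node of $W$ has at most one edge into the copies of $G_1$, so $\beta(S_1)\le5b$. By Claim~1, $S_1=X\oplus Y$, where $X$ is a union of clusters and $|Y|\le5b$.

Each node of $Y$ meets at most one row check. If $X$ violated a row, we would have $\beta(S_1)\ge J-5b>5b$. Hence $X$ represents a codeword in every copy of $H$. If $X=\emptyset$, then $|S|\le9b<\ell$, and Property~3 gives $b\in\cN_\gamma$, which is excluded. So one of these codewords has weight $w'\ge1$, and
\[
wM\ge|S|\ge w'M-1-5b.
\]
Since $M>5b+1$, we obtain $w'\le w$.
\end{proof}

\section{The Smallest Trapping Sets for All $b$ in Codes with Bounded Treewidth}
\label{all}

The region $\Sigma$ can have $\Theta(n^2)$ points, so a near-linear algorithm cannot list it. We first show that a thin boundary layer determines $\Sigma$ and contains all the minima. We then compute that layer.

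\subsection{The Shape of the Trapping Set Region}

The next theorem assumes nothing about treewidth or check degrees. Put $q=\mathrm{lcm}(1,\dots,8\gamma)$.

\begin{theorem}
\label{holes}
There is a positive integer $C=C(\gamma)$ with the following property. Let the variable degrees be at most $\gamma$, and let $a,b$ be integers with $0\le a\le n$ and
\[
b^-(a)+C\le b\le b^+(a)-C.
\]
Then $(a,b)\in\Sigma$ if and only if $(a,b)$ is congruent modulo $q\Z^2$ to a point of $\Sigma$.
\end{theorem}
\begin{proof}
Only the ``if'' direction needs proof. We plant many pairs with known effects, move close to $(a,b)$, and then use the pairs to remove the error. Define
\begin{align*}
\kappa&=2(\gamma+1)^2,\qquad \eta=3\gamma(\kappa+1)+\gamma s(q^2),\\
M&=(2\gamma+2)\eta+(\gamma+1)s(q^2),\\
N&=16M^2\kappa+1,\qquad K=4M(2\gamma+2).
\end{align*}

\noindent\textbf{Two directions}: Call a vector $z$ \emph{popular} if there are $N$ independent pairs, each of which has effect $z$ at some set. For each unpopular effect $z$, take a maximal independent family of pairs that can have effect $z$. Let $U$ be the union of the sets $\widehat e$ over all these families. Then $|U|$ is bounded in terms of $\gamma$, and a pair with $\widehat e\cap U=\emptyset$ has only popular effects.

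Suppose that the popular vectors lie on one line through the origin. Any set of more than $2^{|U|}$ variable nodes contains distinct $u,v$ with $\widehat u\cap U=\widehat v\cap U$. Deleting them has a popular effect with first coordinate $-2$. This effect is always the same vector $(-2,-2\tau)$, with $|\tau|\le\gamma$; put $\tau=0$ if no such deletion exists. Repeated deletion gives
\[
\bigl|\beta(S)-\tau|S|\bigr|\le2\gamma2^{|U|}\quad\text{for all }S.
\]
The theorem is then vacuous for $C>2\gamma2^{|U|}$. We may therefore fix linearly independent popular vectors $z,z'$, and a family of $N$ independent pairs for each.

\noindent\textbf{Planting}: For a pair $e$, consider the linear map $S\mapsto\widehat S\cap\widehat e$. The two nodes of $e$ have linearly independent images. Extend $e$ to a set $A_e$ of at most $2\gamma+2$ variable nodes whose images form a basis of the range. The set $\Phi_e=\bigcup_{u\in A_e}\widehat u$ contains $\widehat e$ and has at most $\kappa$ elements.

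Draw $2M$ pairs from each family, uniformly and independently. For two different draws $e$ and $f$, the set $\Phi_e$ meets $\widehat f$ with probability at most $\kappa/N$. By the union bound, some outcome has no such intersection. Fix that outcome. Its $4M$ pairs are distinct and independent.

The effects of $e$ at $S$ and at $S\oplus e$ are opposite. We can thus prescribe an attainable trace on each chosen $\widehat e$ so that each of $z,-z,z',-z'$ is the effect of $M$ chosen pairs. For any $S$, let $D_e(S)$ be the unique subset of $A_e$ whose flip produces the prescribed trace on $\widehat e$. Put
\[
\pi(S)=S\oplus\bigoplus_eD_e(S).
\]
The corrections do not interfere with one another, so $\pi(S)$ has all the prescribed traces. Changing one node of $S$ affects at most $\gamma+1$ of the sets $D_e(S)$. Therefore
\begin{equation}
|\pi(S)\oplus S|\le K,\quad
|\pi(S)\oplus\pi(S')|\le(\kappa+1)|S\oplus S'|.
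\label{lip}
\end{equation}
Note that the second bound does not involve $M$.

\noindent\textbf{Approximation}: Take $C\ge2\gamma K$. Then $K\le a\le n-K$ by \eqref{thick}. Choose orderings $\sigma_0,\dots,\sigma_m$ of $\cL$ in which consecutive ones differ by a transposition. Choose them so that the first $a$ nodes of $\sigma_0$ attain $b^-(a)$, and those of $\sigma_m$ attain $b^+(a)$. Let $S_{i,j}$ consist of the first $j$ nodes of $\sigma_i$, and put
\[
\Psi(i,j)=F(\pi(S_{i,j}))-(a,b).
\]
Extend $\Psi$ bilinearly over each unit cell of $[0,m]\times[a-K,a+K]$.

By \eqref{lip}, the first coordinate of $\Psi$ is nonpositive on the side $j=a-K$ and nonnegative on $j=a+K$. The second is nonpositive on $i=0$ and nonnegative on $i=m$. By the Poincar\'e--Miranda theorem \cite{kulpa}, a continuous map with these signs has a zero. The sets $S_{i,j}$ at the corners of a cell differ in at most three nodes. Hence a corner of the cell containing the zero gives $X=\pi(S_{i,j})$ with
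\[
\|F(X)-(a,b)\|_\infty\le3\gamma(\kappa+1).
\]

\noindent\textbf{Correction}: The congruence hypothesis and Lemma~\ref{residue} give $D$ with $|D|\le s(q^2)$ and
\[
\xi:=(a,b)-F(X\oplus D)\in q\Z^2,\qquad\|\xi\|_\infty\le\eta.
\]
Since $1\le|\det(z,z')|\le8\gamma$, this determinant divides $q$. By Cramer's rule, $\xi=\alpha z+\alpha'z'$ for integers with $|\alpha|,|\alpha'|\le(2\gamma+2)\eta$.

The set $\widehat D$ meets at most $(\gamma+1)s(q^2)$ of the chosen sets $\widehat e$. So each of the four effects is still supplied at $X\oplus D$ by at least $(2\gamma+2)\eta$ pairs. Flipping $|\alpha|+|\alpha'|$ suitable pairs reaches $(a,b)$ exactly.
\end{proof}

\begin{corollary}
\label{layer}
If $a$ is the minimum size of an $(a,b)$-trapping set, then $b$ is within $C+\gamma q$ of $b^-(a)$ or of $b^+(a)$.
\end{corollary}
\begin{proof}
Otherwise $\gamma a\ge b^+(a)>\gamma q$, so $a>q$. As $b^\pm$ are $\gamma$-Lipschitz, Theorem~\ref{holes} gives $(a-q,b)\in\Sigma$, a contradiction.
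\end{proof}

Let $h^-$ and $h^+$ be the functions whose graphs are the lower and upper boundaries of the convex hull of $\Sigma$.

\begin{lemma}
\label{convex}
If $G$ has pathwidth at most $p$, then $|b^\pm(a)-h^\pm(a)|\le2\gamma(p+1)$ for all integers $0\le a\le n$.
\end{lemma}
\begin{proof}
Order the variable nodes $v_1,\dots,v_n$ by their first bags in a path decomposition. Let $B$ be the first bag of $v_j$, and let a check $c$ have neighbors $v_i$ and $v_{i'}$ with $i\le j<i'$. If $c\notin B$, then $c$ occurs only after $B$, which forces $v_i\in B$. Hence at most $\omega=\gamma(p+1)$ checks cross any cut of this order.

Let $F(S)$ and $F(S')$ be the ends of an edge of $h^-$ that lies over $a$, and let $\lambda$ be its slope. Both $S$ and $S'$ attain the minimum $\mu$ of $\phi(X)=\beta(X)-\lambda|X|$. Let $X_j$ agree with $S$ on $v_1,\dots,v_j$ and with $S'$ elsewhere, and define $X'_j$ with the roles exchanged. Only crossing checks can make $\phi(X_j)+\phi(X'_j)$ differ from $\phi(S)+\phi(S')$. Thus
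\[
\phi(X_j)+\phi(X'_j)\le2\mu+2\omega,
\]
and so $\phi(X_j)\le\mu+2\omega$. The size $|X_j|$ moves from $|S'|$ to $|S|$ in steps of at most one, so it takes the value $a$. This proves the bound for $b^-$. Replacing $\beta$ by $-\beta$ proves it for $b^+$.
\end{proof}

\subsection{Computing the Boundary Layer}

For a finite nonempty $\cQ\subset\Z^2$, let $h_\cQ$ be its lower convex envelope, equal to $+\infty$ outside its natural domain. Put $\phi_\lambda(a,b)=b-\lambda a$. A point $(a,b)$ with $h_\cQ(a)<\infty$ is \emph{$E$-low} for $\cQ$ if $b\le h_\cQ(a)+E$. Equivalently, $\phi_\lambda(a,b)\le\min_\cQ\phi_\lambda+E$ for some real $\lambda$. We identify $(a,b)$ with the monomial $x^ay^b$. The next lemma adapts \cite{bringmann} to counting.

\begin{lemma}
\label{product}
Let $E\ge1$ be an integer. For $i=1,2$, suppose that every point of $\cQ_i$ is $E$-low for $\cQ_i$ and has first coordinate in $[0,N]$. Let $f_i$ be an integer polynomial supported on $\cQ_i$. The coefficients of $f_1f_2$ at all points that are $2E$-low for $\cQ_1+\cQ_2$ can be computed in $(N+1)E\log^{O(1)}((N+2)E)$ arithmetic operations.
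\end{lemma}
\begin{proof}
Write $h_i=h_{\cQ_i}$ and $h=h_{\cQ_1+\cQ_2}$. Merging the slope lists of $h_1$ and $h_2$ gives nondecreasing integer functions $i(a)$ and $j(a)$, with sum $a$, such that $h(a)=h_1(i(a))+h_2(j(a))$. Let $r(a)$ be the largest integer $r\ge0$ with
\[
h(a+r)+h(a-r)\le2h(a)+2E.
\]
By convexity, it can be found by binary search.

Suppose that monomials with first coordinates $i(a)+u$ and $j(a)-u$ contribute to a required coefficient. Then
\begin{align*}
h(a+u)+h(a-u)&\le h_1(i(a)+u)+h_2(j(a))\\
&\quad+h_1(i(a))+h_2(j(a)-u)\\
&\le2h(a)+2E,
\end{align*}
so $|u|\le r(a)$.

Call a dyadic integer interval $I$ \emph{good} if $r(a_0)\ge|I|-1$ for some $a_0\in I$. The maximal good intervals partition the integers in the domain of $h$. Fix one of them. Its parent is not good, so $r(a)<2|I|$ on $I$. Hence the monomials of each $f_i$ that are needed over $I$ lie in $O(|I|)$ consecutive columns.

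Let $\lambda$ be the slope of a supporting line of $h$ at $a_0$. By the definition of $r(a_0)$ and convexity, $h$ is within $2E$ of this line on $I$. The needed monomials of $f_i$ therefore satisfy $\phi_\lambda\le\min_{\cQ_i}\phi_\lambda+4E$. Restrict each $f_i$ to these columns and this strip.

The restricted product lies in a strip of height $8E$, so it is determined by its reduction modulo $y^{8E+1}-1$. By Kronecker substitution, that reduction is obtained from one univariate product of degree $O(|I|E)$. A product of degree $d$ takes $d\log^{O(1)}d$ operations over any ring \cite{cantor}. Summing over $I$ proves the lemma.
\end{proof}

\begin{theorem}
\label{allb}
Fix $\gamma$. Let $G$ have variable degrees at most $\gamma$, and let a tree decomposition of width $k\ge1$ with $O(n)$ nodes be given. In $8^kn(k\log n)^{O(1)}$ arithmetic operations, one can compute:
\begin{enumerate}
\item the size and the number of the smallest $(a,b)$-trapping sets, for every $b$ for which they exist;
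\item a table that decides in constant time, for any $(a,b)$, whether an $(a,b)$-trapping set exists.
\end{enumerate}
A smallest set for any one $b$ can be found within the same bound. Counting uses $O(n)$-bit integers. If the numbers of sets are not required, the bound also holds for bit operations.
\end{theorem}
\begin{proof}
Take a nice decomposition of depth $O(k\log n)$ with bags of size at most $3k+3$. Let $p=O(k\log n)$ bound the pathwidth, and put
\[
E_0=2\gamma(p+1)+C+\gamma q,\qquad E=E_0+\gamma(3k+3).
\]
We will count the sets $S$ with $F(S)=(a,b)$ at every point that is $E_0$-low for $\Sigma$. A second run, with $y^{-1}$ in place of $y$, treats the upper boundary.

These two layers suffice. By Corollary~\ref{layer} and Lemma~\ref{convex}, they contain all the minima required in part~1. They also determine $b^\pm$, and hence every query that does not lie between the layers. For a query between them, decrease $b$ by a multiple of $q$ into $[b^-(a)+C,\,b^-(a)+C+q)$. The new point is in the lower layer, and by Theorem~\ref{holes} the answer is unchanged.

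Let $V_t$ be the set of vertices forgotten at or below $t$. All their neighbors lie in $V_t\cup B_t$. A \emph{partial set} at $t$ is a set $S\subseteq(V_t\cup B_t)\cap\cL$. Its state $(L,R)$ and its value $F_t(S)$ are given by
\begin{gather*}
L=S\cap B_t,\qquad R=\Gamma^o(S\cap V_t)\cap B_t,\\
F_t(S)=\bigl(|S\cap V_t|,\ |\Gamma^o(S)\cap V_t|\bigr).
\end{gather*}
Let $Z_t(L,R)$ be the polynomial that counts the partial sets of state $(L,R)$ by value. It obeys the following rules, which are a generating-function form of those in \cite{peng}. The children of $t$ are denoted by $t'$ and $t''$.

\noindent\textbf{Leaf node}: $Z_t(\emptyset,\emptyset)=1$.

\noindent\textbf{Introduce node}: The new vertex has no neighbor in $V_t$. For a variable $v$, we have $Z_t(L,R)=Z_{t'}(L\setminus\{v\},R)$. For a check $c$, we have $Z_t(L,R)=Z_{t'}(L,R)$ if $c\notin R$, and $Z_t(L,R)=0$ otherwise.

\noindent\textbf{Forget variable node} $v$: With $R'=R\oplus(\Gamma(v)\cap B_t)$,
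\[
Z_t(L,R)=Z_{t'}(L,R)+x\,Z_{t'}(L\cup\{v\},R').
\]

\noindent\textbf{Forget check node} $c$: With $\epsilon=|\Gamma(c)\cap L|\bmod2$,
\[
Z_t(L,R)=y^{\epsilon}Z_{t'}(L,R)+y^{1-\epsilon}Z_{t'}(L,R\cup\{c\}).
\]

\noindent\textbf{Join node}: The sets $V_{t'}$ and $V_{t''}$ are disjoint and nonadjacent, so
\[
Z_t(L,R)=\sum_{R'}Z_{t'}(L,R')\,Z_{t''}(L,R\oplus R').
\]

\noindent\textbf{Pruning}: We apply these rules from the leaves upward to pruned tables. After processing $t$, form the union of the computed supports over all states. Keep only the monomials that are $E$-low for this union, and call their set $\cQ_t$. This preserves the lower envelope. At a join node, compute only the coefficients that are $2E$-low for $\cQ_{t'}+\cQ_{t''}$, and then prune. Every stored coefficient counts a subfamily of the partial sets with the given state and value.

Let $F(S)$ be $E_0$-low for $\Sigma$, as witnessed by $\lambda$, and put $S_t=S\cap(V_t\cup B_t)$. We claim that $S_t$ is never discarded. For any partial set $S'$ at $t$, put $S''=(S\setminus V_t)\cup(S'\cap V_t)$. Then
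\[
F(S'')-F(S)=F_t(S')-F_t(S_t)+(0,\delta).
\]
Only checks in $B_t$ or adjacent to $B_t$ contribute to $\delta$, so $|\delta|\le\gamma|B_t|$. Since $\phi_\lambda(F(S))\le\phi_\lambda(F(S''))+E_0$, we obtain
\begin{equation}
\phi_\lambda(F_t(S_t))\le\phi_\lambda(F_t(S'))+E
\label{survive}
\end{equation}
for every partial set $S'$.

Suppose that the parts of $S$ have survived at the children of $t$. At a join node, \eqref{survive} for the two children shows that $F_t(S_t)$ is $2E$-low for $\cQ_{t'}+\cQ_{t''}$, so it is computed. At every node, \eqref{survive} shows that it survives pruning. The claim follows by induction. At the root, the vertices of $h^-$ are therefore present, and all $E_0$-low coefficients are exact.

\noindent\textbf{Complexity}: Put $n_t=|V_t\cap\cL|$. A node has $O(8^k)$ states, and each holds $O((n_t+1)E)$ monomials. At a join node, for each $L$, apply the Walsh--Hadamard transform in $R$ to both tables. Multiply corresponding entries by Lemma~\ref{product}, and invert the transform. This is valid because the supports $\cQ_{t'},\cQ_{t''}$ and the truncation are common to all states, and truncation is linear.

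Each node thus costs $8^k(n_t+1)(k\log n)^{O(1)}$ operations. The depth bound gives $\sum_t(n_t+1)=O(kn\log n)$, which proves the operation count. To find a set, trace its monomial downward. At a join node, try every $R'$ and every stored monomial of one child.

All stored counts are at most $2^n$, so the transforms and products can be evaluated modulo a power of two with $O(n)$ bits, before the final exact division. If counts are not required, replace each nonzero coefficient by $1$ after every node. The supports are unchanged, and $O(k+\log n)$ bits suffice.
\end{proof}

\section{Examples}
\label{examples}

For every fixed $\rho\ge3$, Theorem~\ref{dichotomy} gives the following NP-hard values.
\begin{center}
\begin{tabular}{c|l}
$\gamma$ & NP-hard values of $b$\\\hline
3 & $0,1,2$\\
4 & $0,2$\\
5 & $0,1,2,3,4,6,7,9,12$\\
6 & $0,2,4,8$
\end{tabular}
\end{center}
The classification is not monotone in $b$. For $\gamma=5$, the value $12$ is NP-hard, while $11$ and $13$ take linear time. By Sylvester's formula for the Frobenius number, the largest value in part~3 is $(\gamma-1)(\gamma-2)$ for odd $\gamma$ and $(\gamma-2)^2/2$ for even $\gamma$. Taking an odd $\gamma>\max\{b,2\}$ shows that every fixed $b$ is NP-hard when the degrees are unrestricted.

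The logarithmic thickness of the layer is necessary even at treewidth one. Take a complete binary tree with $d$ levels, with a variable node at each vertex and a check on each edge. Then $n=2^d-1$ and $h^-\equiv0$. The size of a set with at most $b$ odd checks is a sum of at most $b+1$ terms $\pm(2^j-1)$, where $1\le j\le d$. There are at most $\binom{2d+b+1}{b+1}$ such sums, which is $o(n)$ if $b$ is a sufficiently small constant times $d$. Hence $b^-(a)=\Omega(\log n)$ for almost all $a$.

The degree bound in Theorem~\ref{holes} is also necessary. Take disjoint stars centered at variable nodes: $m$ of degree one, $m$ of degree two, and one of degree $10m$. For $a=m$, every $b\in[m,2m]$ occurs and $b^+(m)\ge10m$. However, no $b$ strictly between $2m$ and $10m$ occurs.

\section{Conclusion}
\label{conclusion}

With bounded variable degrees, a treewidth assumption is needed for polynomial time at only finitely many fixed values of $b$. For regular codes without 4-cycles and with degrees at least three, we have listed these values, and the list is exact unless $\mathrm{P}=\mathrm{NP}$. When the treewidth is also bounded, the sizes and numbers of the smallest trapping sets for all $b$ take a near-linear number of arithmetic operations in total.

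\end{document}
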